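# Quantile Temporal-Difference Learning without Density Assumptions via Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal-difference learning (QTD) is the update rule behind QR-DQN. It is known to converge for general reward distributions, but its finite-sample analyses require reward densities, which excludes even deterministic rewards. We remove this requirement. Each QTD step lies between two medians, and the 1-Lipschitz property of the median lets us compare the whole run with a deterministic array. With geometrically decreasing step sizes, the last iterate attains the rate $\tilde O(T^{-1/2})$, up to the error of the finite representation. The constants are explicit, and the order of updates is arbitrary. With experience replay, QTD has minimax-optimal sample complexity in both the accuracy and the horizon, up to logarithmic factors. Without replay, our bound loses one factor of the horizon. We also show that the usual polynomial step sizes cannot guarantee a last-iterate quantile error below $\tilde\Omega(T^{-1/3})$.

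## 1 Introduction

Distributional reinforcement learning estimates the law of an agent's return, where classical methods estimate only its mean. Widely used agents such as QR-DQN [DRBM18] store this law as a list of quantiles and learn it by QTD.

Fix a policy and a discount $\gamma\in[0,1)$, and let $H=1/(1-\gamma)$. For every state $x$, QTD keeps estimates $\theta(x,i)$ of the return quantiles at the levels $\tau_i=(2i-1)/(2m)$, $i\in[m]$. After seeing a reward $r$ and a next state $x'$, it performs

$$\theta(x,i)\leftarrow\theta(x,i)+\eta\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\{r+\gamma\theta(x',j)<\theta(x,i)\}\Big).\tag{1}$$

**Convergence of QTD.** Dabney et al. [DRBM18] introduced the rule and showed that the associated population operator is a contraction. Rowland et al. [RMA+24] proved almost sure convergence for general rewards using differential inclusions. Their argument gives no rate.

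The competing categorical representation has a linear update and is well understood. There, $\tilde O(H^3/\alpha^2)$ samples per state give Wasserstein error $\alpha$, which is optimal [RWM+24, PZZ24].

Quantitative results for quantiles are recent. The fixed point of the empirical quantile Bellman equation is studied in [CPZ26, CZ26b]. For QTD itself, [CLPZ26] gives finite-sample bounds, [CZ26a] treats inference, and [QTD27] studies minimax optimality in Wasserstein distances. To our knowledge, all of these assume that rewards have densities, and their guarantees involve constants that depend on those densities.

This leaves a basic question open. *How many samples does QTD need when nothing is assumed about the shape of the rewards?* The question includes deterministic and binary rewards. It also includes every run on a replay buffer, since the empirical law of a buffer has no density.

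### 1.1 Technical Challenges in QTD

**Discontinuity.** The map (1) is neither monotone nor continuous. If rewards have atoms, its expectation is discontinuous too, so there is no Jacobian to linearize. In a gap between atoms, the expected step can be arbitrarily small.

**Conflicting Scales.** Crossing such a gap takes large steps, while locating a quantile within a smooth part of the law takes small ones. Section 4 shows that polynomial schedules cannot meet both needs at the rate $T^{-1/2}$.

**Accumulation over the Horizon.** An error in the quantile level passes from each state to its predecessors. Charging a full standard deviation at each of about $H$ transitions is too wasteful to give the optimal sample complexity.

### 1.2 Our Techniques and Contributions

**Key Idea: A QTD Step Is Almost a Median.** Ghazi, Kumar, Liu and Manurangsi [GKLM25] study user-level private optimization. They observe that medians and projections onto intervals are 1-Lipschitz in $\ell_\infty$. These operations can therefore sit inside a nonexpansive iteration, and a comparison between two trajectories survives every step. No regularity of the data distribution is involved.

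We carry this idea to QTD. After shifting the targets by one step size, (1) is bounded on each side by a median of $2m+1$ numbers. For $m=1$, this median is a projection onto an interval. Discounting supplies the $\ell_\infty$ contraction, for which [GKLM25] need diagonal dominance. In place of the run on a neighboring dataset, we compare with a deterministic array, which we call a *barrier*. Concentration is then needed only at the barrier.

**Geometric Step Sizes.** We measure the height above the barrier in units of the current step size. Under a geometric schedule, this height is dominated by a reflected random walk with negative drift. The excess over the barrier therefore shrinks as fast as the step size.

**Exponential Tilting.** We build the barrier from the true return distributions through a transform that commutes with exponential moments. The variance cost is then paid once for the whole horizon.

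**Main Result and Implications.** Suppose rewards lie in $[0,1]$. After $T$ rounds on a buffer of $N$ transitions per state, the Wasserstein error is

$$\tilde O\Big(\frac{H^{3/2}}{\sqrt N}+\frac{H^2}{\sqrt T}+\frac{H^2}{m}\Big).$$

The first term disappears if every update uses a fresh transition. The theorem also bounds each quantile separately and allows unbounded rewards. For finitely supported rewards with no tie at a quantile level, QTD approaches its fixed point at the rate $\exp(-\Omega(T/\log T))$.

**Comparison with Prior Work.** To our knowledge, this is the first finite-sample bound for QTD without a density assumption, and the first whose constants are uniform over all Markov reward processes. It does not replace the limit laws and efficiency results available when densities exist.

Several ingredients are borrowed. The median in Lemma 3.4 is the proximal formula of Li and Osher [LO09]. Order comparisons are familiar in stochastic approximation [Wai19]; for QTD with densities, see [CLPZ26]. Geometric step decay is known to help on sharp objectives [DDC19]. The tilting is the recursion for exponential utility [HM72], which we apply to distribution functions.

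## 2 Preliminaries

A Markov reward process has a set $\mathcal X$ of $S$ states. From state $x$, a transition $(r,x')$ is drawn from a law $P_x$. The return from $x$ is $G_x=\sum_{k\ge0}\gamma^kr_k$.

**Assumption 2.1.** The series defining $G_x$ converges almost surely.

**Definition 2.2 (Quantiles).** Let $F_x(y)=\Pr[G_x\le y]$ and $Q_x(p)=\inf\{y:F_x(y)\ge p\}$. Thus $Q_x(p)=-\infty$ for $p\le0$ and $Q_x(p)=+\infty$ for $p>1$. Let
$$\omega=\max_x\Pr[G_x\notin[0,H]].$$

If rewards lie in $[0,1]$, then $\omega=0$. Otherwise, an affine change of reward units makes $\omega$ as small as desired.

**Definition 2.3 (Error).**
$$\operatorname{err}(\theta)=\max_x\int_0^1\big|\theta(x,\lceil mu\rceil)-Q_x(u)\big|\,du.$$

For every $x$, this bounds the 1-Wasserstein distance between $\frac1m\sum_i\delta_{\theta(x,i)}$ and the law of $G_x$.

**Definition 2.4 (Sampling).** Each state has a sequence of transitions, and its $\ell$th update uses the $\ell$th entry.

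- With *fresh samples*, written $N=\infty$, the sequence of $x$ is i.i.d. from $P_x$.
- With *replay*, we first draw a buffer of $N$ independent transitions from $P_x$. Given the buffers, the sequence of $x$ is i.i.d. from the empirical law $\hat P_x$ of its buffer.

The order of updates may depend on the samples in any way. In particular, fresh sampling covers learning along a single trajectory.

**Notation.** Inequalities between arrays hold entrywise. Logarithms are natural, and $\tilde O,\tilde\Omega$ hide logarithmic factors. The letter $c$ denotes positive absolute constants.

## 3 Main Algorithm

We state the results first and then give the lemmas behind them. Proofs are in Appendix B. Fix $T\ge3$ rounds, a step budget $n\ge T$, a precision $\xi\in(0,1]$ and a failure probability $\delta\in(0,1)$. Put
$$\Lambda=\log(n/\xi),\qquad L=\log(4Smn^2/\delta).$$

**Theorem 3.1.** *Under Assumption 2.1, let*
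$$\varepsilon=13\sqrt{H\Lambda L\Big(\frac{H\Lambda}{T}+\frac1N\Big)}+\frac{2H\Lambda}{m}+\omega.$$
*With probability at least $1-\delta$, the following holds. If Algorithm 1 finishes within $n$ steps, its output satisfies, for all $x$ and $i$,*
$$Q_x(\tau_i-\varepsilon)-\xi\ \le\ \theta(x,i)\ \le\ Q_x(\tau_i+\varepsilon)+\xi.$$
*If rewards lie in $[0,1]$, then also $\operatorname{err}(\theta)\le6H\big(\varepsilon+\frac1{2m}\big)+\xi$.*

> **Algorithm 1: QTD with geometric step sizes**
>
> **Input:** $T,n,\xi$ and an initial array $\theta\in[0,H]^{\mathcal X\times[m]}$.
>
> **For** round $t=0,\dots,T-1$:
> 1. Set $\eta=(\xi/n)^{t/T}$.
> 2. Take steps until every state has been updated in this round. A *step* selects a nonempty set of states and applies (1) to all their coordinates simultaneously.
>
> **Return** $\theta$.

The update is ordinary QTD, and the schedule does not depend on $\gamma$, $m$ or the rewards. In the synchronous case, every step selects all states and $n=T$.

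For bounded rewards, take $\xi=1/T$. Error $\alpha\in(0,H]$ is then reached with
$$m=\tilde O(H^2/\alpha),\qquad T=\tilde O(H^4/\alpha^2),\qquad N=\tilde O(H^3/\alpha^2).$$

For fixed $m$, one can instead compare with the fixed point of the quantile Bellman equation. Let rewards lie in $[0,1]$, let $|v|<1/(2m)$, and let $J$ be independent and uniform on $[m]$. Define $(\Pi_va)(x,i)$ as the $(\tau_i+v)$-quantile of $r+\gamma a(x',J)$ under $P_x$. Quantiles are 1-Lipschitz, so $\Pi_v$ is a $\gamma$-contraction of $[0,H]^{\mathcal X\times[m]}$ in $\ell_\infty$. Call its fixed point $\theta^{(v)}$.

**Theorem 3.2.** *Use synchronous fresh samples with rewards in $[0,1]$. Suppose $v:=5\sqrt{H\Lambda L/T}<1/(2m)$. With probability at least $1-\delta$,*
$$\theta^{(-v)}-\xi\le\theta\le\theta^{(v)}+\xi.$$

**Corollary 3.3.** *In this setting, suppose rewards are finitely supported. Suppose also that, for every $x$, no $\tau_i$ is a value of the distribution function of $r+\gamma\theta^{(0)}(x',J)$. Then there is $v_0>0$ such that, for all large $T$ and a suitable $\xi$, with probability at least $1-\delta$,*
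$$\|\theta-\theta^{(0)}\|_\infty\le T\exp\big(-v_0^2T/(25HL)\big).$$

**Stability of One Step.** Consider one coordinate, with value $\theta$, level $\tau$ and targets $y_1,\dots,y_m$. Its new value is $\theta^+=\theta+\eta(\tau-k/m)$, where
$$\#\{j:y_j<\theta\}\le k\le\#\{j:y_j\le\theta\}.$$
Rule (1) takes the smallest such $k$. We allow any of them, which makes the analysis symmetric under reflection. Define
$$M(\theta,y)=\operatorname{median}\Big(y_1,\dots,y_m,\ \big(\theta+\eta(\tau-l/m)\big)_{l=0}^m\Big).$$

**Lemma 3.4 (Median Sandwich).** $M(\theta,y-\eta)\le\theta^+\le M(\theta,y+\eta)$.

We use the 1-Lipschitz property in its one-sided form: if no input rises by more than $d$, neither does the median. This lets us replace the actual targets by upper bounds on them.

**Lemma 3.5 (Comparison).** *Suppose $y_j\le b_j+d$ for all $j$, and a fraction $z$ of the numbers $b_j$ are at most $a$. Then*
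$$\theta^+\le\max\{a+d+\eta,\ \theta+\eta(\tau-z)\}.$$

**Stability of the Iteration.** A step moves each coordinate by at most $1$. Hence $\theta\le B:=H+n$ during the first $n$ steps.

**Definition 3.6 (Barrier).** For $a\in[0,B]^{\mathcal X\times[m]}$ and a transition $(r,x')$ from $x$, let
$$Z_a(x,i)=\tfrac1m\,\#\{j:r+\gamma a(x',j)\le a(x,i)\}.$$
For $\lambda>0$ and $\Delta\ge0$, the array $a$ is a *$(\lambda,\Delta)$-barrier* for $P$ if
$$\mathbb E_{P_x}\exp\big(\lambda(\tau_i+\Delta-Z_a(x,i))\big)\le1\qquad\text{whenever }a(x,i)<B.$$

**Lemma 3.7 (Tracking).** *Let $a$ be a fixed $(\lambda,\Delta)$-barrier for the laws from which the updates are drawn. Put $R=H(L/\lambda+2)$ and suppose $(e^{\Lambda/T}-1)R\le\Delta\le1$. With probability at least $1-\delta/4$, a run that finishes within $n$ steps outputs $\theta\le a+R\xi/n$.*

**Construction of a Barrier.** The next lemma finds a barrier close to the true quantiles. Its term $\lambda/8$ is not multiplied by the depth $K$, which is the saving over the horizon.

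**Lemma 3.8 (Return Barrier).** *For all $\lambda>0$, $\Delta\ge0$ and integers $K\ge1$, there is a $(\lambda,\Delta)$-barrier for $P$ with*
$$a(x,i)\le Q_x\Big(\tau_i+\omega+K\big(\Delta+\tfrac1{2m}\big)+\tfrac\lambda8\Big)+B\gamma^K.$$

**Replay.** A barrier for the true process remains a barrier for the buffer, with slightly weaker parameters.

**Lemma 3.9 (Transfer).** *Let $\lambda\le1/2$ and $\Delta'=\Delta+2L/(\lambda N)\le1$. With probability at least $1-\delta/4$, a fixed $(2\lambda,\Delta')$-barrier for $P$ is a $(\lambda,\Delta)$-barrier for $\hat P$.*

**Main Result.** Lemmas 3.7–3.9 give the upper inequality of Theorem 3.1. Reflecting the rewards gives the lower one.

## 4 Lower Bound

Polynomial step sizes are the standard choice in stochastic approximation. They cannot give the guarantee of Theorem 3.1, even when tuned to $T$ and $m$.

**Theorem 4.1.** *Let $T$ exceed an absolute constant. Let $\eta_t=\eta_0(t+1)^{-\beta}$, with $\eta_0>0$, $\beta\in[0,1]$ and $\eta_{T-1}\le1/4$. For every $m$ and every initialization, there is a one-state process with $\gamma=0$ and rewards in $[0,1]$ on which $T$ fresh QTD updates give*
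$$\mathbb E\operatorname{err}(\theta)\ge c\,(T\log T)^{-1/3}.$$

Small steps fail on a nearly fair coin, and large steps fail on uniform rewards. Appendix C gives the proof.

The next bound is known [AMK13, RWM+24], and we include its short proof for completeness. It shows that the dependence on $N$ and $H$ under replay is optimal up to logarithmic factors.

**Proposition 4.2.** *Let $N\ge H\ge2$. For any estimator that uses $N$ transitions per state, there is a two-state process with rewards in $\{0,1\}$ on which its 1-Wasserstein error is at least $H^{3/2}/(40\sqrt N)$ with probability at least $1/4$.*

The term $H^2/m$ is also necessary for QTD, as Appendix C.3 shows.

## 5 Conclusion

QTD needs no reward density to converge at the parametric rate, and with replay it is minimax optimal up to logarithmic factors. Three questions remain.

- **Horizon Dependence without Replay.** With fresh samples we prove $\tilde O(H^4/\alpha^2)$, while the lower bound is $\Omega(H^3/\alpha^2)$. We do not know the right exponent.
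- **Averaged Iterates.** Theorem 4.1 concerns the last iterate and the error of Definition 2.3. It does not cover averaging or sorting the output.
- **Control.** Choosing actions by their estimated means breaks the order comparison of Lemma 3.5. Our results cover policy evaluation only.

## A Preliminaries

We use three standard facts.

**Fact A.1 (Hoeffding's lemma).** If $Z\in[0,1]$, then $\mathbb Ee^{-\lambda Z}\le e^{-\lambda\mathbb EZ+\lambda^2/8}$.

**Fact A.2 (Chernoff bound).** If $Y_1,\dots,Y_k$ are independent and $\mathbb Ee^{Y_\ell}\le1$ for each $\ell$, then $\Pr[\sum_\ell Y_\ell>L]\le e^{-L}$.

**Fact A.3 (Pinsker's inequality for coins).** The total variation distance between $k$ flips of a $p$-coin and $k$ flips of a $q$-coin is at most $\sqrt{k(p-q)^2/(2q(1-q))}$.

## B Proof of Section 3

### B.1 Proof of Lemma 3.4

The $k+1$ numbers $\theta+\eta(\tau-l/m)$ with $l\le k$ are at least $\theta^+$. At least $m-k$ targets satisfy $y_j\ge\theta$, and for these $y_j+\eta\ge\theta^+$. So at least $m+1$ of the $2m+1$ inputs to $M(\theta,y+\eta)$ are at least $\theta^+$.

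Likewise, the $m-k+1$ numbers with $l\ge k$ are at most $\theta^+$. At least $k$ targets satisfy $y_j\le\theta$, and for these $y_j-\eta\le\theta^+$. This gives the lower bound. ∎

### B.2 Proof of Lemma 3.5

By Lemma 3.4 and the one-sided Lipschitz property,
$$\theta^+\le M(\theta,y+\eta)\le M(\theta,b+d+\eta).$$
In the last median, $mz$ of the targets are at most $a+d+\eta$. The $m-mz+1$ inputs with $l\ge mz$ are at most $\theta+\eta(\tau-z)$. So $m+1$ inputs are at most the claimed maximum. ∎

### B.3 Proof of Lemma 3.7

Call $(x,i)$ *active* if $a(x,i)<B$. For an active pair, let $Z_\ell$ be $Z_a(x,i)$ evaluated at the $\ell$th transition of $x$. Put $X_\ell=\tau_i+\Delta-Z_\ell$. Since $a$ is fixed, these variables are i.i.d., and $\mathbb Ee^{\lambda X_\ell}\le1$.

Apply Fact A.2 to every active pair and every interval $I\subseteq[n]$. With probability at least $1-Smn^2e^{-L}=1-\delta/4$, all the sums $\sum_{\ell\in I}X_\ell$ are at most $L/\lambda$. The rest of the proof is deterministic on this event.

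Define $w_0=0$ and $w_\ell=\max\{0,w_{\ell-1}+X_\ell\}$. Each $w_\ell$ is zero or a sum over an interval, so $w_\ell\le L/\lambda$. Set $R_0=R-L/\lambda$. The definition of $R$ gives
$$R_0=\gamma R+2,\qquad R_0\ge H.$$

Let $U=(\theta-a)/\eta$, where $\eta$ is the current step size. We claim that every active pair satisfies
$$U(x,i)\le R_0+w_\ell-\Delta\,\mathbf 1\{x\text{ has been updated in the current round}\},\tag{2}$$
where $\ell$ counts the updates of $x$ so far. Inactive pairs have $U\le0$, because $\theta\le B$. Thus (2) implies $U\le R$ everywhere.

*Start.* Here $\eta=1$, $\theta\le H$ and $a\ge0$. So $U\le H\le R_0$.

*An update.* Suppose (2) holds and $x$ receives its $\ell$th update. Since $U\le R$, every target satisfies
$$r+\gamma\theta(x',j)\le r+\gamma a(x',j)+\gamma R\eta.$$
Apply Lemma 3.5 with $d=\gamma R\eta$ and $z=Z_\ell$. It gives
$$\begin{aligned}U^+(x,i)&\le\max\{\gamma R+1,\ U(x,i)+\tau_i-Z_\ell\}\\&\le\max\{R_0-1,\ R_0+w_{\ell-1}+X_\ell-\Delta\}\\&\le R_0+w_\ell-\Delta.\end{aligned}$$
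The last line uses $\Delta\le1$.

*The end of a round.* The step size is divided by $e^{\Lambda/T}$, so $U$ increases by at most $(e^{\Lambda/T}-1)R\le\Delta$. Every state has been updated, so the indicator in (2) changes from $1$ to $0$. Hence (2) is preserved.

After $T$ such rescalings, $\eta=\xi/n$. The inequality $U\le R$ is then the claim. ∎

### B.4 Proof of Lemma 3.8

For $p\in[0,1]$, define $\phi(p)$ by
$$e^{-\lambda\phi(p)}=1-p+pe^{-\lambda}.$$
The function $\phi$ is continuous and increasing, and $\phi(0)=0$. Fact A.1 and Jensen's inequality give $p-\lambda/8\le\phi(p)\le p$. Also, $e^{-\lambda\phi(p)}$ is affine in $p$.

Let $s=\Delta+1/(2m)$. For $0\le k\le K$, set
$$q_k(x,i)=\inf\{y:\phi(F_x(y))\ge\tau_i+\omega+ks\},$$
and define
$$a(x,i)=\min\Big\{B,\ \min_{0\le k\le K}\big(q_k(x,i)+B\gamma^k\big)\Big\}.$$
For $y<0$ we have $\phi(F_x(y))\le\omega$. Therefore $q_k\ge0$ and $0\le a\le B$. The stated upper bound on $a$ follows by taking $k=K$ and using $\phi(p)\ge p-\lambda/8$.

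It remains to check the barrier condition. Suppose $a(x,i)<B$. The term $k=0$ is at least $B$. Hence $a(x,i)=y+B\gamma^k$ for some $k\ge1$, with $y=q_k(x,i)$ finite. By right continuity,
$$\tau_i+\omega+ks\le\phi(F_x(y)).\tag{3}$$

Draw $(r,x')\sim P_x$, and let $G'$ be a fresh return from $x'$. Put $p=\Pr[r+\gamma G'\le y\mid r,x']$. The Markov property gives $\mathbb Ep=F_x(y)$.

Consider any $j$ with $\tau_j+\omega+(k-1)s\le\phi(p)$. If $\gamma>0$, then $p=F_{x'}((y-r)/\gamma)$, so $q_{k-1}(x',j)\le(y-r)/\gamma$. Consequently,
$$r+\gamma a(x',j)\le r+\gamma q_{k-1}(x',j)+B\gamma^k\le a(x,i).$$
If $\gamma=0$, then $p>0$ forces $r\le y=a(x,i)$. In both cases, $j$ is counted in $Z_a(x,i)$.

For any $z\le1$, at least $mz-\frac12$ indices $j$ have $\tau_j\le z$. Hence
$$Z_a(x,i)\ge\phi(p)-\omega-(k-1)s-\tfrac1{2m}.$$
Together with (3), this gives $\tau_i+\Delta-Z_a(x,i)\le\phi(F_x(y))-\phi(p)$. Finally, since $e^{-\lambda\phi}$ is affine,
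$$\mathbb Ee^{\lambda(\tau_i+\Delta-Z_a(x,i))}\le e^{\lambda\phi(F_x(y))}\,\mathbb Ee^{-\lambda\phi(p)}=e^{\lambda\phi(F_x(y))}e^{-\lambda\phi(\mathbb Ep)}=1.\qquad∎$$

### B.5 Proof of Lemma 3.9

Fix an active pair and let $Y=\exp(\lambda(\tau_i+\Delta'-Z_a(x,i)))$. Then $Y\le e<3$ and $\mathbb E_{P_x}Y^2\le1$. The inequality $e^z\le1+z+z^2$, valid for $z\le1$, gives
$$\mathbb Ee^{(Y-1)/2}\le\mathbb E\,\frac{3+Y^2}{4}\le1.$$
By Fact A.2, with probability at least $1-e^{-L}$,
$$\mathbb E_{\hat P_x}Y\le1+2L/N\le e^{2L/N}=e^{\lambda(\Delta'-\Delta)}.$$
This is the barrier condition for $\hat P$. A union bound over at most $Sm$ pairs finishes the proof. ∎

### B.6 Proof of Theorem 3.1

Note that $\Lambda,L\ge1$. Set
$$\lambda=\sqrt{H\Lambda L\Big(\frac{H\Lambda}T+\frac1N\Big)},\qquad\Delta=\frac{4H\Lambda L}{\lambda T},\qquad\Delta'=\Delta+\frac{2L}{\lambda N},\qquad K=\lceil2H\Lambda\rceil.$$
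If $\lambda>1/13$, then $\varepsilon>1$ and the quantile inequalities are trivial. So assume $\lambda\le1/13$.

**Upper inequality.** We have $\Lambda/T\le\lambda^2\le1$ and $R=H(L/\lambda+2)\le2HL/\lambda$. Therefore
$$(e^{\Lambda/T}-1)R\le\frac{2\Lambda}{T}\cdot\frac{2HL}{\lambda}=\Delta\le\Delta'\le\frac{4\lambda}{H\Lambda}\le1.$$

Take the $(2\lambda,\Delta')$-barrier $a$ of Lemma 3.8. With fresh samples, it is a $(\lambda,\Delta)$-barrier by Jensen's inequality. With replay, apply Lemma 3.9 and condition on the buffers. In either case, Lemma 3.7 shows that with probability at least $1-\delta/2$,
$$\theta(x,i)\le Q_x\Big(\tau_i+\omega+K\big(\Delta'+\tfrac1{2m}\big)+\tfrac\lambda4\Big)+B\gamma^K+R\xi/n.$$

Since $K\le3H\Lambda$, the shift in level is at most
$$\omega+12\lambda+\frac{3H\Lambda}{2m}+\frac\lambda4\le\varepsilon.$$
For the shift in value, $\gamma^K\le e^{-2\Lambda}$ gives $B\gamma^K\le2H\xi/n$. Also $HL\le\lambda^2T$, so $R+2H\le(2\lambda+2\lambda^2)T\le n$. The shift in value is thus at most $\xi$.

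**Lower inequality.** Replace $r$ by $1-r$ and $\theta(x,i)$ by $H-\theta(x,m+1-i)$. The new array follows (1) with $\le$ in place of $<$, which Lemma 3.4 allows. The returns become $H-G_x$, and $\omega$ is unchanged.

For $p\in(0,1)$, we have $\Pr[G_x\ge Q_x(p)]\ge1-p$. So the $(1-p)$-quantile of $H-G_x$ is at most $H-Q_x(p)$. The upper inequality for the reflected run, with $p=\tau_i-\varepsilon$, now gives the lower inequality. The case $p\le0$ is trivial. The total failure probability is at most $\delta$.

**Bounded rewards.** We first show by induction that $\theta\le2H$ at all times. All targets are then at most $1+2\gamma H=2H-1$. A coordinate above $2H-1$ decreases, and any other coordinate rises by at most $1$. By reflection, $\theta\ge-H$ as well.

Let $\bar Q$ be $Q_x$ clipped to $[-H,2H]$, and let $\varepsilon'=\varepsilon+1/(2m)$. For $u\in(0,1)$, the quantile inequalities give
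$$|\theta(x,\lceil mu\rceil)-Q_x(u)|\le\bar Q(u+\varepsilon')-\bar Q(u-\varepsilon')+\xi.$$
The right side integrates to
$$\int_{1-\varepsilon'}^{1+\varepsilon'}\bar Q-\int_{-\varepsilon'}^{\varepsilon'}\bar Q+\xi\le6H\varepsilon'+\xi.\qquad∎$$

### B.7 Proofs of Theorem 3.2 and Corollary 3.3

Let $\lambda=v/5<1/10$ and $\Delta=4\lambda$. Then $R\le2HL/\lambda\le T$ and $(e^{\Lambda/T}-1)R\le\Delta\le1$.

For $a=\theta^{(v)}$, the fixed-point equation gives $\mathbb EZ_a(x,i)\ge\tau_i+v$. By Fact A.1,
$$\mathbb Ee^{\lambda(\tau_i+\Delta-Z_a(x,i))}\le e^{\lambda(\Delta-v)+\lambda^2/8}\le1.$$
So $a$ is a $(\lambda,\Delta)$-barrier, and Lemma 3.7 gives $\theta\le\theta^{(v)}+\xi$.

Similarly,
$$\Pr\big[r+\gamma\theta^{(-v)}(x',J)\ge\theta^{(-v)}(x,i)\big]\ge1-\tau_i+v.$$
Thus the reflection of $\theta^{(-v)}$ is a barrier for the reflected process. This gives the other inequality.

Under the hypotheses of the corollary, every $\tau_i$ lies strictly inside a jump of the relevant distribution function. There are finitely many pairs $(x,i)$. Hence there is $v_0\in(0,1/(2m))$ such that $\Pi_v\theta^{(0)}=\theta^{(0)}$ for $|v|\le v_0$. By uniqueness, $\theta^{(\pm v_0)}=\theta^{(0)}$.

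Now apply the theorem with $\xi=T\exp(-v_0^2T/(25HL))$. This choice gives $v=v_0$, and $\xi\le1$ for large $T$. ∎

## C Details of Lower Bound

### C.1 Proof of Theorem 4.1

With one state and $\gamma=0$, the coordinate at level $\tau$ follows
$$\theta_{t+1}=\theta_t+\eta_t(\tau-\mathbf 1\{r_t<\theta_t\}).$$
Write $\eta=\eta_{T-1}$ and $A=\max\{1,\sum_{t<T}\eta_t\}$.

**Lemma C.1.** *Some reward law on $[0,1]$ gives $\mathbb E\operatorname{err}\ge c/A$.*

*Proof.* Let $h=1/(100A)$. For uniform rewards, every array has error at least $1/(4m)$. We may therefore assume $1/(2m)\le h$.

Let $P_\pm$ be the laws on $\{0,1\}$ with $p=\Pr[r=0]=\frac12\pm h$. Fix $u\in(\frac12-h,\frac12+h)$. The $u$-quantile is $0$ under $P_+$ and $1$ under $P_-$. Under either law, coordinate $\lceil mu\rceil$ has $|\tau-p|\le3h$.

Let $t_0=\min\{T,\lceil128A^2\rceil\}$. By Fact A.3, the two laws of the first $t_0$ rewards are within total variation $1/2$. So
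$$P_-[\theta_{t_0}\le\tfrac12]+P_+[\theta_{t_0}>\tfrac12]\ge\tfrac12.\tag{4}$$

The step sizes are nonincreasing. For $t_0\le t<T$, this gives $\eta_t\le A/(t+1)\le1/(128A)$, and hence $\sum_{t_0\le t<T}\eta_t^2\le1/128$.

By Kolmogorov's maximal inequality, with probability at least $1/2$ all partial sums of $\eta_t(p-\mathbf 1\{r_t=0\})$ starting at $t_0$ have absolute value at most $1/16$. This event is independent of $\theta_{t_0}$. On it, every interval $I\subseteq[t_0,T)$ satisfies
$$\Big|\sum_{t\in I}\eta_t(\tau-\mathbf 1\{r_t=0\})\Big|\le3hA+\frac18<\frac16.$$

When $\theta_t>0$, the increment is at most $\eta_t(\tau-\mathbf 1\{r_t=0\})$. Suppose $\theta_{t_0}\le1/2$, and consider the last time the iterate is at most $1/2$. This gives
$$\theta_T\le\tfrac12+\tfrac1{128}+\tfrac16<\tfrac34.$$
When $\theta_t\le1$, the increment is at least $\eta_t(\tau-\mathbf 1\{r_t=0\})$. In the same way, $\theta_{t_0}>1/2$ implies $\theta_T>1/4$.

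With (4), we obtain $\mathbb E_-|\theta_T-1|+\mathbb E_+|\theta_T|\ge1/16$. Integrating over $u$ shows that one of the two laws has expected error at least $h/16$. ∎

**Lemma C.2.** *If $2/T\le\eta\le1/4$, uniform rewards on $[0,1]$ give $\mathbb E\operatorname{err}\ge c\sqrt\eta$.*

*Proof.* Let $k=\lfloor1/\eta\rfloor\le T/2$ and $I=\{T-k,\dots,T-1\}$. For $t\in I$ we have $\eta\le\eta_t\le2\eta\le1/2$. Thus $\sum_{t\in I}\eta_t\le2$.

Fix a level $\tau\in[1/4,3/4]$ and let $D_t=\mathbb E|\theta_t-\tau|$. The uniform distribution function $F$ satisfies $|F(\theta_t)-\tau|\le|\theta_t-\tau|$. Conditional Jensen's inequality gives $D_{t+1}\ge(1-\eta_t)D_t$. Since $1-\eta_t\ge e^{-2\eta_t}$, it follows that $D_t\le e^4D_T$ for $t\in I$.

Let $V=\sum_{t\in I}\eta_t(\tau-\mathbf 1\{r_t<\tau\})$. Then
$$V=\theta_T-\theta_{T-k}+\sum_{t\in I}\eta_t\big(\mathbf 1\{r_t<\theta_t\}-\mathbf 1\{r_t<\tau\}\big).$$
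Taking absolute values and expectations,
$$\mathbb E|V|\le D_T+D_{T-k}+\sum_{t\in I}\eta_tD_t\le(1+3e^4)D_T.$$

The terms of $V$ are independent and centered. Hence $\mathbb EV^2\ge3k\eta^2/16$ and $\mathbb EV^4\le48k^2\eta^4$. Hölder's inequality gives
$$\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge c\sqrt\eta.$$
So $D_T\ge c\sqrt\eta$. At least a third of the levels lie in $[1/4,3/4]$, and Jensen's inequality gives $\operatorname{err}\ge\frac1m\sum_i|\theta_T(i)-\tau_i|$. ∎

We now prove the theorem. If $\eta\ge(T\log T)^{-2/3}$, then $\eta\ge2/T$ for large $T$, and Lemma C.2 applies. Otherwise, $\beta\le1$ gives $\eta_t\le\eta T/(t+1)$. Hence
$$A\le\max\{1,\eta T(1+\log T)\}\le2(T\log T)^{1/3},$$
and Lemma C.1 applies. ∎

### C.2 Proof of Proposition 4.2

State $x$ pays reward $1$. With probability $p$ it moves to an absorbing state that pays $0$, and otherwise it stays. Its mean return is $H/(1+\gamma pH)$.

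Let $h=\sqrt{H/(4N)}\le1/2$, and compare $p=1/H$ with $p=(1+h)/H$. By Fact A.3, the two sample laws are within total variation $1/2$. Since $\gamma\ge1/2$, the mean returns differ by
$$\frac{\gamma hH}{(1+\gamma)(1+\gamma+\gamma h)}\ge\frac{hH}{10}.$$
The 1-Wasserstein distance is at least the difference of the means. So under one of the two laws, the error is at least $hH/20$ with probability at least $1/4$. ∎

### C.3 The Dependence on $m$

Take the same process with $p=1/(4m)$ and $\gamma\ge1/2$. Consider the array equal to $H$ at $x$ and to $0$ at the absorbing state. Its target at $x$ equals $H$ with probability $1-p$ and equals $1$ otherwise.

For $|v|<1/(4m)$, every level $\tau_i+v$ exceeds $p$, so this array is $\theta^{(v)}$. By Theorem 3.2 with $\xi=1/T$, the output of QTD converges to it in probability. Its error is at least
$$H-\frac{H}{1+\gamma H/(4m)}\ge c\min\{H,\ H^2/m\}.$$
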